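\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\Relax}{\operatorname{Relax}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}

\begin{document}
\begin{frontmatter}

\title{The Complexity of Ridge Regression and Convex Risk Minimization under Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ribeiro and Richt\'arik found that the primal-dual method Quartz is accelerated on ridge regression when every iteration uses all the examples. Quartz was designed for iterations that use a random set of examples with an arbitrary distribution. We determine, up to logarithmic factors, the best possible rate for every such distribution. Let $V(t)$ be the minimax mean square error of estimating a sum over all examples from $t$ sampled sets, and let $p$ be the smallest inclusion probability. The complexity is $1/p+\max_t (t+1)\sqrt{V(t)}$. A multilevel relaxation of the Quartz step attains this bound for all smooth convex losses and strongly convex regularizers. The lower bound holds for all randomized gradient methods, already on ridge regression. The known rates for arbitrary sampling can be polynomially suboptimal, and pairwise inclusion probabilities do not determine the complexity.
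\end{abstract}

\begin{keyword}
Ridge regression \sep primal-dual methods \sep fixed-point methods \sep arbitrary sampling \sep lower bounds
\MSC 65K05 \sep 90C25 \sep 90C60
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider $n$ examples, stored as nonzero matrices $A_1,\dots,A_n\in\R^{d\times m}$, and the problem
\begin{equation}\label{primal}
\min_{w\in\R^d}P(w)\eqdef\sum_{i=1}^n f_i(w)+g(w),\qquad f_i(w)=\phi_i(A_i^Tw).
\end{equation}
Each loss $\phi_i$ is convex with a $1$-Lipschitz gradient. The regularizer $g$ is closed, proper and $1$-strongly convex. \emph{Ridge regression} is the case $\phi_i=\frac12\|\cdot-y_i\|^2$, $g=\frac12\|\cdot\|^2$. An average of $L$-smooth losses with regularization parameter $\lambda$ takes the form \eqref{primal} after the data are scaled by $\sqrt{L/(\lambda n)}$. General $\sigma_i^2$-smooth convex functions $f_i$ are covered by $A_i=\sigma_iI$. We write $w^*$ for the solution, $A=[A_1,\dots,A_n]$ and $f=\sum_if_i$. The symbols $A_J$ and $f_J$ refer to the examples in $J\subset[n]$.

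Ribeiro and Richt\'arik \cite{RR} applied relaxed Gauss--Seidel iterations to the optimality conditions of ridge regression. They obtained the accelerated complexity $O(1+\|A\|)$, where complexity means the number of iterations per constant factor of error reduction. Their method is the deterministic case of Quartz \cite{Quartz}, which accepts any random choice of examples but has only an unaccelerated guarantee. We ask how much acceleration is possible under a given sampling.

\medskip
{\noindent\bf Rounds.} A \emph{sampling} is a random set $\hat S\subset[n]$ with $p_i\eqdef\Prob(i\in\hat S)>0$ for all $i$. Put $p=\min_ip_i$, and let $S_1,S_2,\dots$ be independent copies of $\hat S$. In round $k$ a method chooses some points, using the answers from earlier rounds, and receives the gradients $\nabla f_i$, $i\in S_k$, at these points. It knows $g$ and the law of $\hat S$, and it may be randomized. The number of points per round is bounded independently of $d$. One iteration of Quartz, with its gradient-based dual update, is one round.

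\medskip
{\noindent\bf The variance profile.} Let $R_t=S_1\cup\dots\cup S_t$. By \emph{$t$-round weights} we mean a vector $\omega=\omega(S_1,\dots,S_t)\in\R^n$ that vanishes outside $R_t$. Its entries may be negative. With $r=(r_1,\dots,r_n)\in\R^{nm}$, define
\begin{equation}\label{profile}
V(t)\eqdef\min_\omega\max_{\|r\|\le1}\E\Big\|\sum_{i=1}^n\omega_iA_ir_i-\sum_{i=1}^nA_ir_i\Big\|^2
\end{equation}
and
\begin{equation}\label{K}
\boxed{K\eqdef\max_{t\ge0}\,(t+1)\sqrt{V(t)}.}
\end{equation}
For $\hat S=[n]$ we have $V(0)=\|A\|^2$ and $V(1)=0$, so that $K=\|A\|$.

\subsection{Contributions and literature review}

The analysis of Quartz rests on an expected separable overapproximation (ESO),
\begin{equation}\label{eso}
\E\Big\|\sum_{i\in\hat S}A_ir_i\Big\|^2\le\sum_{i=1}^np_iv_i\|r_i\|^2\quad\mbox{for all }r,
\end{equation}
and gives the complexity $\max_i(1+v_i)/p_i$. Accelerated methods for arbitrary samplings \cite{SPDHG,ACD} lead to bounds of order $\max_i\sqrt{1+v_i}/p_i$. Methods of Katyusha type \cite{Katyusha,LKatyusha} use the variance of a one-round gradient estimator together with occasional full gradients. Minibatch speedups for classical momentum are studied in \cite{GD}.

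Lower bounds are known for special samplings, notably the full one \cite{Nesterov,DEM} and those that pick one example at a time \cite{LZ,WS}. We know of no earlier work that gives matching bounds for every sampling.

Our main result is that \emph{the complexity of \eqref{primal} is $K+1/p$, up to logarithmic factors, for every sampling}. Let $T$ be the least integer with $\Prob(R_T=[n])\ge5/6$, so that $T\le\lceil\ln(6n)/p\rceil$, and put $H=\max\{1,\lceil\log_2T\rceil\}$.
\begin{itemize}
\item Theorem \ref{upper} gives a method of complexity $O(H^2K+HT)$ for all losses and regularizers in \eqref{primal}.
\item Theorem \ref{lower} shows that every method has complexity $\Omega(K+1/p)$ on ridge regression problems whose data satisfy every ESO inequality, and every bound on the norms $\|A_J\|$, that holds for $A$.
\item Section \ref{sec_rates} evaluates $K$ for the standard samplings and finds the best sampling for each minibatch size. It also shows that two samplings with identical ESO inequalities can differ in complexity by a factor $\sqrt n$, up to logarithms.
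\end{itemize}
The logarithmic factors do not depend on the conditioning of the problem.

Some change to Quartz is unavoidable. For $\hat S=[n]$ and quadratic $g$ it is a heavy-ball method with constant parameters, which is not accelerated for general losses \cite{GTD}. Our method borrows the predicted point of accelerated dual averaging \cite{Tseng}, the freezing of slowly varying gradients from gradient sliding \cite{LO}, and nested reference points from \cite{SNVRG}. The new step is a relaxation at every time scale, which absorbs the sampling error of that scale.

Estimation problems like \eqref{profile} were introduced in \cite{CVV} and studied further in \cite{BC}. Our lower bound turns the dual solution of \eqref{profile} into a tensor version of Nesterov's chain \cite{Nesterov}. Its extension to all randomized methods uses rotation invariance, as in \cite{Chewi,DEM}.

\subsection{Outline}

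Section \ref{sec_profile} gives the primal and dual forms of the variance profile. Section \ref{sec_method} uses the first to build the method, and Section \ref{sec_lower} uses the second to build the hard problems. Section \ref{sec_rates} compares the resulting rates with earlier ones, and Section \ref{sec_concl} concludes.

\section{Primal and Dual Forms of the Variance Profile}\label{sec_profile}

For a random vector $c\in\R^n$ with finitely many values, define the seminorm
$$
\|A\|_c^2\eqdef\sup_{\|r\|\le1}\E\Big\|\sum_ic_iA_ir_i\Big\|^2 .
$$
Thus $V(t)=\min_\omega\|A\|_{1-\omega}^2$. The minimum is attained, because the objective is at least $\|A_i\|^2\,\E(1-\omega_i)^2$ for each $i$.

\subsection{Dominated data}

We say that a family $B=(B_1,\dots,B_n)$, of any dimensions, is \emph{dominated} by $A$ if $\|B\|_c\le\|A\|_c$ for all $c$. Taking for $c$ the indicator of $J$ gives $\|B_J\|\le\|A_J\|$. Taking $c_i=1_{i\in\hat S}/\sqrt{p_iv_i}$ shows that $B$ inherits \eqref{eso}, for every sampling.

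Directly from the definition, $\|A\|_c$ does not increase under the operations
\begin{equation}\label{rules}
A_i\mapsto QA_i,\qquad A_i\mapsto A_iQ_i,\qquad A_i\mapsto A_i\otimes I,\qquad A_i\mapsto I\otimes A_i,
\end{equation}
where $Q$ and the $Q_i$ are linear maps of norm at most one. In particular, $B$ is dominated by the scalars $(\sigma_1,\dots,\sigma_n)$ if and only if $\|B_i\|\le\sigma_i$ for all $i$. The usual class of finite sums with given smoothness constants is therefore a special case.

\subsection{The primal form}

We first locate the maximum in \eqref{K}.

\begin{lemma}\label{decay}
We have $V(t+1)\le(1-p)V(t)$. The maximum in \eqref{K} is attained, and every maximizer satisfies $t+1\le2/p$.
\end{lemma}
\begin{proof}
Let $\omega$ be optimal for $t$ rounds, and define $(t+1)$-round weights by $1-\omega_i'=(1-\omega_i)1_{i\notin S_{t+1}}$. Conditioning on $S_{t+1}$, we bound their error by
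$$
V(t)\,\E\sum_{i\notin S_{t+1}}\|r_i\|^2\le(1-p)V(t)\|r\|^2 .
$$
This proves the first claim, and attainment follows. A maximizer $t\ge1$ satisfies $t^2V(t-1)\le(t+1)^2V(t)$. Hence $t/(t+1)\le\sqrt{1-p}\le1-p/2$.
\end{proof}

Optimal weights may be biased. The bias can be confined to a set of examples of small norm.

\begin{lemma}\label{unbiased}
For each $t\ge0$ there are a set $J(t)\subset[n]$ and $t$-round weights $\hat\omega$ such that $\|A_{J(t)}\|^2\le4V(t)$, $\E\hat\omega_i=1$ for $i\notin J(t)$, and
$$
\E\Big\|\sum_{i\notin J(t)}(\hat\omega_i-1)A_ir_i\Big\|^2\le4V(t)\|r\|^2\quad\mbox{for all }r.
$$
Moreover, $J(0)=[n]$.
\end{lemma}
\begin{proof}
Let $\omega$ be optimal and $\bar\omega=\E\omega$. Splitting the error into bias and variance gives
$$
\Big\|\sum_i(1-\bar\omega_i)A_ir_i\Big\|^2+\E\Big\|\sum_i(\omega_i-\bar\omega_i)A_ir_i\Big\|^2\le V(t)\|r\|^2 .
$$
Put $J(t)=\{i:\bar\omega_i<1/2\}$. Let $\hat\omega_i=\omega_i/\bar\omega_i$ outside $J(t)$ and $\hat\omega_i=0$ on $J(t)$. For the first claim, apply the inequality to the vector with blocks $r_i/(1-\bar\omega_i)$ on $J(t)$ and zero elsewhere. For the variance bound, use the blocks $r_i/\bar\omega_i$ outside $J(t)$ and zero on $J(t)$.
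\end{proof}

The same sets and weights serve all data dominated by $A$.

\subsection{The dual form}

For vectors $a_1,\dots,a_n$ in a Euclidean space, write $E_s(a)=\Span\{a_i:i\in R_s\}$.

\begin{lemma}\label{dual}
Suppose $V(t)>0$. There are vectors $a=(a_1,\dots,a_n)$ dominated by $A$ and a unit vector $\zeta\in\R^n$ such that $\bar a=\sum_i\zeta_ia_i$ satisfies
$$
\E\dist^2(\bar a,E_s(a))\le V(s)\quad\mbox{for all }s,\mbox{ with equality for }s=t.
$$
Furthermore, the scalars $(\sqrt{V(t)}\,\zeta_i)_i$ are dominated by $A$.
\end{lemma}
\begin{proof}
The inner maximum in \eqref{profile} is the largest eigenvalue of a matrix $C(\omega)$. It equals the maximum of $\operatorname{tr}(C(\omega)X)$ over the compact convex set of matrices $X\succeq0$ with trace one. This function is convex in $\omega$ and linear in $X$, so the minimax theorem \cite{Sion} gives an $X$ with $\inf_\omega\operatorname{tr}(C(\omega)X)=V(t)$.

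Write $X=YY^T$, and let $Y_1,\dots,Y_n$ be the row blocks of $Y$. Put $\zeta_i=\|Y_i\|_F$ and $a_i=A_iY_i/\zeta_i$, with $a_i=0$ if $\zeta_i=0$. We regard the $a_i$ as vectors, with the Frobenius norm. They are dominated by $A$, by \eqref{rules}. Since $\operatorname{tr}(C(\omega)X)=\E\|\bar a-\sum_i\omega_i\zeta_ia_i\|^2$, minimizing over $\omega$ gives $\E\dist^2(\bar a,E_t(a))=V(t)$.

By domination, optimal $s$-round weights give
\begin{equation}\label{weak}
\E\dist^2\Big(\sum_ir_ia_i,E_s(a)\Big)\le V(s)\|r\|^2\quad\mbox{for all }r\in\R^n .
\end{equation}
The choice $r=\zeta$ yields the stated inequalities.

Let $\Pi$ be the orthogonal projector onto $E_t(a)^\perp$. For $s=t$, the left side of \eqref{weak} is the quadratic form with matrix $\Gamma_{ij}=\langle a_i,\E[\Pi]a_j\rangle$. Equality holds at $\zeta$, so $\Gamma\zeta=V(t)\zeta$. That is, $V(t)\zeta_i=\langle a_i,\E\Pi\bar a\rangle$. Since $\|\E\Pi\bar a\|^2\le\E\|\Pi\bar a\|^2=V(t)$, the last claim follows from \eqref{rules}.
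\end{proof}

\section{Multilevel Primal-Dual Fixed Point Method}\label{sec_method}

The optimality conditions of \eqref{primal} can be written as
$$
w=\nabla g^*(v),\qquad v=-\nabla f(w),
$$
where $g^*$ is the Fenchel conjugate and $v$ is the aggregated dual variable. The relaxed Gauss--Seidel step of \cite[Section 5.1]{RR} updates $v$ and then $w$. We use this step at level $0$. Each higher level runs the level below it twice, corrects the gradient estimate before each run, and relaxes the result.

The parameters are
$$
\delta=\frac1{20H},\qquad
\theta_0=\min\Big\{\frac1{100HK},\frac1{10\cdot2^H}\Big\},\qquad
\theta_\ell=(1-2\delta)\theta_{\ell-1}(2-\theta_{\ell-1}).
$$
For $\ell\le H$ we have $\theta_\ell\le2^\ell\theta_0\le1/10$. Consequently,
\begin{equation}\label{progress}
\theta_H\ge2^H\theta_0\Big(1-2\delta H-\frac12\sum_{\ell<H}\theta_\ell\Big)\ge0.85\cdot2^H\theta_0 .
\end{equation}

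With the sets of Lemma \ref{unbiased}, let
$$
I_\ell=[n]\setminus\bigcup_{j=\ell}^{H-1}J(2^j-1),\qquad N_\ell=I_\ell\setminus I_{\ell-1}.
$$
Then $\emptyset=I_0\subset\dots\subset I_H=[n]$ and $N_\ell\subset J(2^{\ell-1}-1)$. Since $V(2^j-1)\le K^2/4^j$,
\begin{equation}\label{small}
\|A_{N_\ell}\|^2\le16K^2/4^\ell .
\end{equation}

For $1\le\ell<H$ and $J\subset I_\ell$, we spend $2^\ell-1$ fresh rounds to compute
$$
\Est_\ell(J;w',w)=\sum_{i\in J}\hat\omega_i\big(\nabla f_i(w')-\nabla f_i(w)\big).
$$
By Lemma \ref{unbiased}, this is an unbiased estimate of $\nabla f_J(w')-\nabla f_J(w)$, with variance at most
\begin{equation}\label{variance}
\frac{4K^2}{4^\ell}\,\Delta_J(w',w),\qquad
\Delta_J(w',w)\eqdef\sum_{i\in J}\|\nabla\phi_i(A_i^Tw')-\nabla\phi_i(A_i^Tw)\|^2 .
\end{equation}
At the top level, $\Est_H$ is the exact difference.

\begin{center}
\fbox{\begin{minipage}{11.3cm}
\begin{algorithm}{\bf Multilevel Fixed Point Method}\label{alg}\end{algorithm}
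\begin{tabbing}
\hspace*{6mm}\=\hspace*{6mm}\=\kill
{\sc starting point}: $x^0=(w^0,v^0)$ with $g(w^0)<\infty$\\
{\sc repeat for $j=0,1,2,\dots$}\\
\>{\sc set} $x^{j+1}=\Relax_H(x^j,\nabla f(w^j))$\\[2mm]
{\sc procedure} $\Relax_\ell(x,G)$, where $x=(w,v)$\\
\>{\sc if} $\ell=0$\\
\>\>$v'=(1-\theta_0)v-\theta_0G$, \ $w'=(1-\theta_0)w+\theta_0\nabla g^*(v')$\\
\>\>{\sc return} $(w',v')$\\
\>$\tilde w=(1-\theta_\ell)w+\theta_\ell\nabla g^*(v)$\\
\>$G_1=G+\Est_\ell(N_\ell;\tilde w,w)$, \ $x_1=(w_1,v_1)=\Relax_{\ell-1}(x,G_1)$\\
\>$G_2=G_1+\Est_\ell(I_{\ell-1};w_1,w)$, \ $x_2=\Relax_{\ell-1}(x_1,G_2)$\\
\>{\sc return} $(1-2\delta)x_2+2\delta x$
\end{tabbing}
\end{minipage}}
\end{center}

An outer iteration needs three exact sums: $\nabla f(w^j)$ and the two values of $\Est_H$. Each is given $T$ rounds. If one of these three blocks of rounds misses an example, we discard the iteration and set $x^{j+1}=x^j$. The method queries at most two points per round.

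\subsection{Convergence analysis}

Fix $u\in\R^d$. For a convex function $h$ and $x=(w,v)$, let
$$
\Psi_h(x)\eqdef h(w)-h(u)+g(w)+g^*(v)-\langle v,u\rangle .
$$
Let $D_F(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle$. A convex function with a $1$-Lipschitz gradient satisfies $\frac12\|\nabla F(a)-\nabla F(b)\|^2\le D_F(a,b)\le\frac12\|a-b\|^2$ \cite[Theorem 2.1.5]{Nesterov}. This applies to $g^*$ and to each $\phi_i$. In particular,
\begin{equation}\label{bregman}
\tfrac12\Delta_J(w',w)\le D_{f_J}(w',w)\le\tfrac12\|A_J\|^2\|w'-w\|^2 .
\end{equation}

The input $G$ of an inner call contains errors from all higher levels. We treat it as the exact gradient of a linearly perturbed function. The next lemma is therefore stated for all such perturbations.

\begin{lemma}\label{main}
Let $0\le\ell\le H$, and let $h$ be the sum of $f_{I_\ell}$ and an affine function. Let $x=(w,v)$ with $g(w)<\infty$, and let $x'=(w',v')=\Relax_\ell(x,\nabla h(w))$. Put $z=\nabla g^*(v)$ and $z'=\nabla g^*(v')$, and define $\bar z$ by $w'=(1-\theta_\ell)w+\theta_\ell\bar z$. Then
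\begin{equation}\label{claim}
\E\Big[\Psi_h(x')+\delta\big(\|\bar z-z\|^2+\|z'-z\|^2+\Delta_{I_\ell}(w',w)\big)\Big]\le(1-\theta_\ell)\Psi_h(x).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $\ell$. For $\ell=0$, the function $h$ is affine with gradient $G$, and $\bar z=z'$. We have
\begin{align*}
h(w')-h(u)&=(1-\theta_0)(h(w)-h(u))+\theta_0\langle G,z'-u\rangle,\\
g(w')&\le(1-\theta_0)g(w)+\theta_0g(z'),\\
g^*(v')-\langle v',u\rangle&=(1-\theta_0)\big(\langle v,z'-u\rangle-g(z')\big)-\theta_0\langle G,z'-u\rangle-\theta_0g(z').
\end{align*}
Strong convexity gives $\langle v,z'\rangle-g(z')\le g^*(v)-\frac12\|z'-z\|^2$. Adding the three lines proves \eqref{claim}, since $(1-\theta_0)/2\ge2\delta$.

Now let $\ell\ge1$. Write $\theta=\theta_{\ell-1}$, $\beta=1-\theta\ge0.95$, $I=I_{\ell-1}$, $N=N_\ell$ and $\eta=\theta_0K\le\delta/5$. Let
$$
\tilde h=h-D_{f_N}(\cdot,\tilde w),
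$$
which replaces $f_N$ by its tangent at $\tilde w$. Thus $\tilde h$ is the sum of $f_I$ and an affine function.

\smallskip
\emph{The two inner calls.} Write $G_1=\nabla\tilde h(w)+\xi_1$ and $G_2=\nabla\tilde h(w_1)+\xi_2$. Then $\E\xi_1=0$, and $\xi_2-\xi_1$ has conditional mean zero given all earlier rounds. By \eqref{variance} and $\theta\le2^{\ell-1}\theta_0$,
\begin{equation}\label{noise}
\E\xi_j=0,\qquad\theta^2\,\E\|\xi_j\|^2\le\eta^2\mathcal D\quad(j=1,2),
\end{equation}
where $\mathcal D=\Delta_N(\tilde w,w)+\E\Delta_I(w_1,w)$.

Let $z_j$ and $\bar z_j$ be the vectors $z'$ and $\bar z$ of call $j$. Put
$$
a=\bar z_1-z,\quad b=z_1-z,\quad c=\bar z_2-z_1,\qquad\mathcal Z=\E\big(\|a\|^2+\|b\|^2+\|c\|^2\big).
$$
Apply the induction hypothesis to call $j$, conditionally on the past, with the function $\tilde h+\langle\xi_j,\cdot\rangle$. The perturbation contributes the term $\theta\langle\xi_j,\bar z_j-u\rangle$. In expectation we may replace $u$ by $z$ here, because $\E\xi_j=0$. Hence
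\begin{align*}
\E\Psi_{\tilde h}(x_1)&\le\beta\Psi_{\tilde h}(x)-\theta\E\langle\xi_1,a\rangle-\delta\E\big(\|a\|^2+\|b\|^2+\Delta_I(w_1,w)\big),\\
\E\Psi_{\tilde h}(x_2)&\le\beta\E\Psi_{\tilde h}(x_1)-\theta\E\langle\xi_2,b+c\rangle-\delta\E\|c\|^2 .
\end{align*}
Combining these with \eqref{noise} and the Cauchy--Schwarz inequality gives
$$
\E\Psi_{\tilde h}(x_2)\le\beta^2\Psi_{\tilde h}(x)-\beta\delta\big(\mathcal Z+\E\Delta_I(w_1,w)\big)+\eta\sqrt{3\mathcal D\mathcal Z}.
$$

\emph{The relaxation.} Recall that $x'=(1-2\delta)x_2+2\delta x$. Every differentiable convex $F$ satisfies
$$
F(x')\le(1-2\delta)F(x_2)+2\delta F(x)-2\delta D_F(x,x').
$$
We use this for $\tilde h$ and $g^*$, and ordinary convexity for $g$. Since $(1-2\delta)\beta^2+2\delta=1-\theta_\ell$ and $(1-2\delta)\beta\ge0.85$, we obtain
\begin{multline}\label{step2}
\E\Big[\Psi_{\tilde h}(x')+\delta\|z'-z\|^2+\delta\Delta_I(w',w)\Big]-(1-\theta_\ell)\Psi_{\tilde h}(x)\\
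\le-0.85\,\delta\big(\mathcal Z+\E\Delta_I(w_1,w)\big)+\eta\sqrt{3\mathcal D\mathcal Z}.
\end{multline}
Also, $w'=(1-\theta_\ell)w+(1-2\delta)\theta(\beta\bar z_1+\bar z_2)$. Therefore $\bar z-z=(\beta a+b+c)/(1+\beta)$, and
\begin{equation}\label{zbar}
\E\|\bar z-z\|^2\le\frac{\beta^2+2}{(1+\beta)^2}\,\mathcal Z\le0.77\,\mathcal Z .
\end{equation}

\emph{The examples in $N$.} Passing from $\tilde h$ to $h$, and from $\Delta_I$ to $\Delta_{I_\ell}$, adds to the left side of \eqref{step2} the expectation of
$$
\mathcal R=D_{f_N}(w',\tilde w)-(1-\theta_\ell)D_{f_N}(w,\tilde w)-\theta_\ell D_{f_N}(u,\tilde w)+\delta\Delta_N(w',w).
$$
We have $w'-\tilde w=\theta_\ell(\bar z-z)$. So \eqref{small} and \eqref{bregman} give
$$
D_{f_N}(w',\tilde w)\le8\eta^2\|\bar z-z\|^2,\qquad
\Delta_N(w',w)\le4D_{f_N}(w',\tilde w)+2\Delta_N(\tilde w,w).
$$
It follows that
\begin{align*}
\mathcal R&\le8(1+4\delta)\eta^2\|\bar z-z\|^2-\Big(\frac{1-\theta_\ell}2-2\delta\Big)\Delta_N(\tilde w,w)\\
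&\le0.02\,\delta\|\bar z-z\|^2-\delta\Delta_N(\tilde w,w).
\end{align*}

By this bound, \eqref{step2} and \eqref{zbar}, the left side of \eqref{claim} minus its right side is at most
$$
\delta\Big(0.8\,\mathcal Z-0.85(\mathcal Z+\mathcal D)+\frac{\sqrt3}5\sqrt{\mathcal D\mathcal Z}\Big).
$$
This is nonpositive, because $4\cdot0.05\cdot0.85>3/25$.
\end{proof}

\subsection{Complexity results}

Take $h=f$ and $u=w^*$. By the Fenchel--Young inequality,
$$
\Psi(x)\eqdef\Psi_f(x)=P(w)-P(w^*)+\big[g(w^*)+g^*(v)-\langle v,w^*\rangle\big]\ge P(w)-P(w^*).
$$

\begin{theorem}\label{upper}
Consider any sampling and any problem \eqref{primal} whose data are dominated by $A$. Let $\hat w$ be the primal part of the last outer iterate of Algorithm \ref{alg} that is available after $k$ rounds. Then
$$
\E\big[P(\hat w)-P(w^*)\big]\le2\exp\Big(-\frac{k}{800\,H(HK+T)}\Big)\Psi(x^0).
$$
\end{theorem}
\begin{proof}
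The three exact sums of an iteration all succeed with probability at least $1/2$. This event is independent of the rounds used at the levels below $H$. Lemma \ref{main} thus gives $\E\Psi(x^{j+1})\le(1-\theta_H/2)\,\E\Psi(x^j)$.

Level $\ell$ is called $2^{H-\ell}$ times per iteration. An iteration therefore takes
$$
3T+\sum_{\ell=1}^{H-1}2^{H-\ell}\cdot2(2^\ell-1)\le3H2^H
$$
rounds. By \eqref{progress}, the expected error after $k$ rounds is at most $2\exp(-k\theta_0/(8H))\Psi(x^0)$. Finally, $2^H\le2T$ implies $1/\theta_0\le100(HK+T)$.
\end{proof}

The weights need not be optimal. If some family of weights satisfies $(t+1)\|A\|_{1-\omega}\le K'$ for all $t$, the same proof applies with $K'$ in place of $K$.

\section{Lower Bounds for Ridge Regression}\label{sec_lower}

For a ridge regression problem, define the \emph{reachable spaces} by $W_0=\{0\}$ and
$$
W_k=W_{k-1}+\Span\{\nabla f_i(w):i\in S_k,\ w\in W_{k-1}\}.
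$$
We construct a problem whose solution stays far from $W_k$. We then show that leaving these spaces does not help.

\subsection{A hard problem}

The problem is a chain of identical links. The next lemma supplies a link that is strong and takes many rounds to discover.

\begin{lemma}\label{link}
Suppose $K\ge6/p$. There are vectors $a_1,\dots,a_n$ and a unit vector $e$ in a Euclidean space $\mathcal H$, a unit vector $\zeta\in\R^n$, a number $\mu\ge3/4$ and an integer $s_0\ge1$ such that $(a_i)_i$ and $(3\zeta_i)_i$ are dominated by $A$, and
$$
\sum_i\zeta_ia_i=3\mu e,\qquad\mu s_0\ge\frac K8,\qquad\E\dist^2(e,E_{s_0-1}(a))\ge\frac18 .
$$
\end{lemma}
\begin{proof}
Let $t$ attain \eqref{K} and put $V=V(t)$. Lemma \ref{decay} gives $V\ge9$. Take $\zeta$ and vectors $a_i^0$ from Lemma \ref{dual}, with $\bar a=\sum_i\zeta_ia_i^0$. Then $(3\zeta_i)_i$ is dominated by $A$.

Let $s=\lfloor t/2\rfloor$ and
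$$
X=\dist^2(\bar a,E_s(a^0)),\qquad Y=\E\big[\dist^2(\bar a,E_t(a^0))\mid S_1,\dots,S_s\big]\le X.
$$
We have $\E Y=V$ and $\E X\le V(s)\le K^2/(s+1)^2\le4V$. So some realization of $S_1,\dots,S_s$ has $Y\ge X/8+V/2$. Fix it, and note that it has $X\ge4V/7$.

Let $a_i$ be the projection of $a_i^0$ onto $E_s(a^0)^\perp$ for this realization. Put $\mu=\sqrt X/3\ge\sqrt V/4$, $e=\sum_i\zeta_ia_i/(3\mu)$ and $s_0=t-s+1\ge(t+1)/2$. The sets $S_{s+1},\dots,S_t$ are independent of the fixed ones, so $\E\dist^2(e,E_{s_0-1}(a))=Y/X\ge1/8$.
\end{proof}

Define $\rho\in(0,1)$ and numbers $b_i$ by
$$
\frac1\rho-\rho=\frac2\mu,\qquad b_i=\frac\rho3\langle a_i,e\rangle+\zeta_i .
$$
Since $\sinh(-\ln\rho)=1/\mu$, we have $\rho\ge e^{-1/\mu}$.

We work first in the Hilbert space of square summable sequences $w=(w_j)_{j\ge1}$ with $w_j\in\mathcal H^{\otimes j}$. With the convention $w_0=1$, set
\begin{equation}\label{hard}
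f_i(w)=\frac12\sum_{j\ge1}\|r_{ij}(w)\|^2,\qquad r_{ij}(w)=\frac13(I\otimes a_i^T)w_j-b_iw_{j-1},
\end{equation}
and $g=\frac12\|\cdot\|^2$. This is a ridge regression problem with labels $(b_i,0,0,\dots)$. Its data are the maps $B_i$ given by
\begin{equation}\label{B}
(B_ir)_j=\frac13\,r_j\otimes a_i-b_ir_{j+1},\qquad r_j\in\mathcal H^{\otimes(j-1)},\quad j\ge1 .
\end{equation}

\begin{lemma}\label{solution}
The family $B$ is dominated by $A$, and the solution of \eqref{hard} is $w_j^*=\rho^je^{\otimes j}$.
\end{lemma}
\begin{proof}
By \eqref{rules}, the first term of \eqref{B} has seminorm at most $\frac13\|A\|_c$. The second is $b_i$ times a fixed contraction. Each of the two summands of $b_i$ contributes at most $\frac13\|A\|_c$. This proves domination.

At $w^*$ we have $r_{ij}=-\zeta_iw^*_{j-1}$. Since $\sum_ib_i\zeta_i=\rho\mu+1$,
$$
(\nabla P(w^*))_j=w_j^*-\mu\,w_{j-1}^*\otimes e+(\rho\mu+1)w_j^*=\Big(2+\mu\rho-\frac\mu\rho\Big)w_j^*=0 .\qedhere
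$$
\end{proof}

\subsection{Propagation along the chain}

The vectors $a_i$ need not be orthogonal, so a link may be discovered gradually. Even so, the links are passed as if after independent waiting times.

\begin{lemma}\label{renewal}
For the problem \eqref{hard} and every $k\ge0$,
$$
\E\dist^2(w^*,W_k)\ge\exp(-22-128k/K)\,\|w^*\|^2 .
$$
\end{lemma}
\begin{proof}
Let $W^0(s,k)=\R$. For $j\ge1$, let $W^j(s,k)$ be the span of the tensors
$$
a_{i_1}\otimes\dots\otimes a_{i_j}\quad\mbox{with }i_1\in S_{k_1},\dots,i_j\in S_{k_j},\quad s<k_1<\dots<k_j\le k .
$$
Suppose $w_j\in W^j(0,k-1)$ for all $j$. Then $r_{ij}(w)\in W^{j-1}(0,k-1)$, because $I\otimes a_i^T$ maps each spanning tensor to a multiple of its first $j-1$ factors. For $i\in S_k$, \eqref{B} then gives $(\nabla f_i(w))_j\in W^j(0,k)$. By induction,
\begin{equation}\label{inclusion}
W_k\subset\overline W_k\eqdef\bigoplus_{j\ge1}W^j(0,k).
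\end{equation}

Let $F_s$ be the orthogonal complement of $E_{s-1}(a)$ in $E_s(a)$. The spaces $E_s(a)$ increase with $s$, while the spaces $W^{j-1}(s,k)$ decrease. Therefore
\begin{equation}\label{split}
W^j(0,k)=\sum_{s=1}^kE_s(a)\otimes W^{j-1}(s,k)=\bigoplus_{s=1}^kF_s\otimes W^{j-1}(s,k),
\end{equation}
and the last sum is orthogonal.

Let $\pi_j(k)$ be the expected squared norm of the projection of $e^{\otimes j}$ onto $W^j(0,k)$. Let $q_s$ be the same quantity for $e$ and $F_s$. The $q_s$ sum to one, since $e\in\Span\{a_1,\dots,a_n\}$. The spaces $F_s$ and $W^{j-1}(s,k)$ depend on disjoint sets of rounds, so \eqref{split} gives
$$
\pi_j(k)=\sum_{s=1}^kq_s\,\pi_{j-1}(k-s),\qquad\pi_0(k)=1 .
$$
Thus $\pi_j(k)=\Prob(\Theta_1+\dots+\Theta_j\le k)$, where the $\Theta_j$ are independent with law $(q_s)$. Let $\nu$ be the largest $j\ge0$ with $\Theta_1+\dots+\Theta_j\le k$. By Jensen's inequality,
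$$
\E\dist^2(w^*,\overline W_k)=\sum_{j\ge1}\rho^{2j}\,\Prob(\nu<j)=\|w^*\|^2\,\E\rho^{2\nu}\ge\|w^*\|^2\exp(-2\E\nu/\mu).
$$

Lemma \ref{link} says that $\Prob(\Theta_j\ge s_0)\ge1/8$. At most $k/s_0$ such waiting times fit into $k$ rounds, so $\E\nu\le8(k/s_0+1)$. Hence $2\E\nu/\mu\le128k/K+22$, and \eqref{inclusion} completes the proof.
\end{proof}

\subsection{Arbitrary randomized methods}

To handle methods that leave the reachable spaces, we take many copies of the data, put the labels in one copy, and rotate at random.

\begin{lemma}\label{lift}
Fix a ridge regression problem in $\R^d$, with data $B$, solution $w^*$ and reachable spaces $W_k$. For every $k$-round method there is a ridge regression problem, with data dominated by $B$, whose solution $\tilde w^*$ has the same norm as $w^*$ and for which the output $\hat w$ of the method satisfies
$$
\E\|\hat w-\tilde w^*\|^2\ge\tfrac12\,\E\dist^2(w^*,W_k).
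$$
\end{lemma}
\begin{proof}
Identify $\R^{dD}$ with the $d\times D$ matrices. Fix a unit vector $u\in\R^D$, and let $U$ be a uniformly random orthogonal map of $\R^{dD}$. Use the data $U(B_i\otimes I_D)$ and the labels $y_i\otimes u$. The solution is $\tilde w^*=U(w^*u^T)$, and the $i$th gradient at $UX$ is
\begin{equation}\label{answer}
U\big(B_iB_i^TX-B_iy_iu^T\big).
\end{equation}
Condition on the sampled sets and on the random choices of the method.

We reveal more than the oracle does. We keep a subspace $Z\subset\R^D$, initially $\{0\}$, and always reveal the restriction of $U$ to
$$
\mathcal K=W\otimes u+\R^d\otimes Z,
$$
where $W=W_{s-1}$ during round $s$. For each query point of that round, we reveal its preimage $X$ under $U$. We then add to $Z$ the rows of the component of $X$ orthogonal to $\mathcal K$, so that the enlarged $\mathcal K$ contains $X$. At the end of the round we replace $W$ by $W_s$. By \eqref{answer}, the answers are then determined by what has been revealed. The output is treated as one last query.

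Each query is a function of the information revealed before it. By induction and invariance of the Haar measure, $U$ is conditionally uniform among the orthogonal maps with the revealed restriction. Hence the component of $X$ orthogonal to $\mathcal K$ is either zero or has the direction of a standard Gaussian vector in $\mathcal K^\perp$.

Let $u'$ be the normalized projection of $u$ onto $Z^\perp$. Then
$$
\mathcal K^\perp=(W^\perp\otimes u')\oplus\big(\R^d\otimes(Z+\R u)^\perp\big).
$$
The Gaussian vector is therefore $\gamma u'^T+\Gamma$, where $\gamma$ is standard Gaussian in $W^\perp$ and $\Gamma$ has $d$ independent standard Gaussian rows in $(Z+\R u)^\perp$. The cosine of the angle between $u'$ and its row space is at most $\|\gamma\|/\sigma_{\min}(\Gamma)$. The number of queries and $\dim Z$ are bounded independently of $D$. So this ratio tends to zero in probability as $D\to\infty$, and at the end of the process $\dist(u,Z)\to1$ in probability.

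Finally, $U^T\hat w\in W_k\otimes u+\R^d\otimes Z$. Projecting onto $W_k^\perp\otimes Z^\perp$ gives
$$
\|\hat w-\tilde w^*\|\ge\dist(w^*,W_k)\,\dist(u,Z).
$$
Take expectations, choose $D$ large, and fix a $U$ for which the expected error is at least its average.
\end{proof}

\subsection{Complexity results}

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $A$ and $\hat S$ satisfy $K+1/p\ge14$. For every $k$ and every randomized $k$-round method, there is a finite-dimensional ridge regression problem, with data dominated by $A$ and $w^*\ne0$, on which
$$
\E\|\hat w-w^*\|^2\ge c_0\exp\Big(-\frac{150\,k}{K+1/p}\Big)\|w^*\|^2 .
$$
\end{theorem}
\begin{proof}
By Lemma \ref{lift}, it suffices to prove such a bound for $\E\dist^2(w^*,W_k)$ on one finite-dimensional problem.

Suppose $K\ge6/p$, so that $128/K\le150/(K+1/p)$. Restrict \eqref{hard} to sequences with $w_j=0$ for $j>M$. Domination and the inclusion \eqref{inclusion} are preserved. By strong convexity, the restricted solution tends to $w^*$ as $M\to\infty$. For large $M$, the bound on the distance to $\overline W_k$ proved in Lemma \ref{renewal} therefore holds with an extra factor $1/2$.

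Suppose $K<6/p$. Then $K+1/p<7/p$, and so $p<1/2$. Choose $i$ with $p_i=p$. On $\R$, let $f_i(w)=\frac12(\|A_i\|w-1)^2$, and give all other examples zero data. Then $W_k=\{0\}$ with probability
$$
(1-p)^k\ge\exp(-2pk)\ge\exp\Big(-\frac{14k}{K+1/p}\Big).\qedhere
$$
\end{proof}

For ridge regression started at $x^0=0$, we have $\|w-w^*\|^2\le2(P(w)-P(w^*))$ and $2\Psi(x^0)\le(2+\|A\|^2)\|w^*\|^2$. So Theorems \ref{upper} and \ref{lower} bound the same error on the same class. Their exponents agree up to a factor $O(H^2+H\ln(2n))$. Within this factor, ridge regression is as hard as \eqref{primal} under every sampling.

\section{Comparison of the Rates}\label{sec_rates}

\subsection{Closed forms}

\begin{proposition}\label{closed}
For every sampling the following hold.
\begin{enumerate}
\item[(i)] $K\ge\|A\|$, and $K\ge\|A_J\|/(3p_J)$ for each $J\ne\emptyset$, where $p_J=\Prob(\hat S\cap J\ne\emptyset)$.
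\item[(ii)] If \eqref{eso} holds, then $K\le3\max_i\sqrt{v_i}/p_i$.
\item[(iii)] If $\Prob(i,j\in\hat S)\le p_ip_j$ for all $i\ne j$, then $K\le\max\{\|A\|,\,4\max_i\|A_i\|/p_i\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) All weights vanish on $J$ when $R_t$ misses $J$. Hence $V(t)\ge(1-p_J)^t\|A_J\|^2$. Take $t=0$ with $J=[n]$, and then $t=\lfloor1/(2p_J)\rfloor$.

(ii) Jensen's inequality gives $V(0)\le\max_iv_i/p_i$. For $t\ge1$, let $s=\lceil t/2\rceil$ and average the unbiased weights $1_{i\in S_j}/p_i$ over $j\le s$. Reset to one the weights of the examples seen in the other $t-s$ rounds. As in Lemma \ref{decay},
$$
V(t)\le\max_i\frac{v_i(1-p_i)^{t-s}}{sp_i}\le\frac1{s(t-s+1)}\max_i\frac{v_i}{p_i^2},
$$
and $s(t-s+1)\ge(t+1)^2/9$.

(iii) For $t\ge1$, take $\omega_i=1_{i\in R_t}/\Prob(i\in R_t)$. The hypothesis gives $\Prob(i,j\notin\hat S)\le(1-p_i)(1-p_j)$, so the covariance matrix $C$ of $\omega$ is nonpositive off the diagonal. For any vectors $z_i$, we have $\sum_{i,j}C_{ij}\|z_i\|\|z_j\|\ge0$. Hence
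$$
\sum_{i,j}C_{ij}\langle z_i,z_j\rangle\le2\sum_iC_{ii}\|z_i\|^2 .
$$
Since $C_{ii}\le1/(\exp(tp_i)-1)\le2/(tp_i)^2$, we get $V(t)\le4\max_i\|A_i\|^2/(tp_i)^2$.
\end{proof}

Part (iii) covers serial samplings, independent samplings and uniform minibatches of fixed size. For all of them, $K$ is of order $\|A\|+\max_i\|A_i\|/p_i$.

Choosing the best sampling for a given minibatch size is described in \cite{Quartz} as a difficult problem. For the optimal complexity it has a simple answer.

\begin{corollary}
Let $\Sigma=\sum_i(1+\|A_i\|)$. The minimum of $K+1/p$ over all samplings with $\E|\hat S|\le\tau$ is within an absolute constant factor of $1+\|A\|+\Sigma/\tau$. This order is attained by including the examples independently with $p_i=\min\{1,\tau(1+\|A_i\|)/\Sigma\}$.
\end{corollary}
\begin{proof}
By Proposition \ref{closed}(i), $K+1/p\ge1+\|A\|$ and $3(K+1/p)\ge\max_i(1+\|A_i\|)/p_i\ge\Sigma/\tau$. The upper bound follows from part (iii).
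\end{proof}

\subsection{Correlated samplings}

In the next two examples $A_i=\sigma\ge1$ for all $i$, and $\kappa=n\sigma^2$. The dominated class then contains all sums of $n$ convex $\sigma^2$-smooth functions.

\medskip
{\noindent\bf Rows and columns.} Arrange $n=M^2$ examples in a square table, with $M$ even. If $\hat S$ is a uniformly random row, Proposition \ref{closed}(i)--(ii) shows that $K$ is of order $n^{1/4}\sqrt\kappa$.

Now add an independent uniformly random column to $\hat S$. After $t\ge1$ rounds, let $X_j$ and $Y_l$ count the draws of row $j$ and column $l$. Define weights by
$$
1-\omega_{jl}=\Big(1-\frac{MX_j}t\Big)\Big(1-\frac{MY_l}t\Big).
$$
They vanish on unseen examples. The second moment matrix of $1-\omega$ is the Kronecker square of $(MI-\mathbf 1\mathbf 1^T)/t$. Hence $V(t)\le M^2\sigma^2/t^2$, and $K\le2\sqrt\kappa$. Doubling the minibatch has reduced $K$ by a factor of order $n^{1/4}$, to the level of the full sampling.

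This gain comes from combining several rounds. The bound in the proof of Proposition \ref{closed}(i), applied to one quadrant of the table, gives $V(1)\ge\kappa/16$. The analyses in \cite{Katyusha,LKatyusha}, with a full gradient every $T$ rounds, contain a term of order at least $\sqrt{TV(1)}$. That term is still at least of order $n^{1/4}\sqrt\kappa$.

\medskip
{\noindent\bf Equal pair probabilities.} Draw a number $\pi\in[0,1]$, and then include each example independently with probability $\pi$. The probabilities of singletons and pairs are $m_1=\E\pi$ and $m_2=\E\pi^2$. Let $q=n^{-1/2}$.

For $\hat S'$, take $\pi=1$ with probability $q$, and $\pi=q$ otherwise. For $\hat S''$, keep the same $m_1$ and $m_2$ by taking $\pi=m_2/m_1$ with probability $m_1^2/m_2\le4q$, and $\pi=0$ otherwise. The two samplings satisfy the same ESO inequalities for all data.

The sampling $\hat S'$ can be thinned to an independent sampling with probability $q$, and averaging weights over the thinning does not increase their error. So $K\le4\sqrt\kappa$ for $\hat S'$, by Proposition \ref{closed}(iii). For $\hat S''$, part (i) with $J=[n]$ gives $K\ge\sqrt{n\kappa}/12$. Thus no bound that uses only pair probabilities can be tight for all samplings.

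Table \ref{table} collects these rates.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Sampling & Quartz bound & Accelerated ESO bound & $K+1/p$\\
\hline
All examples & $\kappa$ & $\sqrt\kappa$ & $\sqrt\kappa$\\
One example & $\kappa$ & $\sqrt{n\kappa}$ & $\sqrt{n\kappa}$\\
One row & $\kappa$ & $n^{1/4}\sqrt\kappa$ & $n^{1/4}\sqrt\kappa$\\
Row and column & $\kappa$ & $n^{1/4}\sqrt\kappa$ & $\sqrt\kappa$\\
$\hat S'$ & $\sqrt n\,\kappa$ & $\sqrt{n\kappa}$ & $\sqrt\kappa$\\
$\hat S''$ & $\sqrt n\,\kappa$ & $\sqrt{n\kappa}$ & $\sqrt{n\kappa}$\\
\hline
\end{tabular}
\caption{Orders of the complexity bounds for $\|A_i\|\le\sigma$ and $\kappa=n\sigma^2\ge n$. The last column is optimal up to logarithmic factors.}
\label{table}
\end{table}

\section{Conclusion}\label{sec_concl}

Under any sampling, the number of rounds needed to solve \eqref{primal} is governed by how well one sum can be estimated from $t$ rounds, for all $t$ at once. The primal solution of this estimation problem gives an accelerated fixed point method. Its dual solution gives a ridge regression problem on which no method does substantially better. For the full sampling, the result has the order found in \cite{RR}.

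The result has three limitations. The two bounds differ by logarithmic factors, and we do not know whether these can be removed. The hard problems need large $d$ and $m$. Finally, we count rounds and not arithmetic. The weights are explicit for the samplings of Section \ref{sec_rates}, but in general they solve a semidefinite program that may be exponentially large.

\end{document}
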